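# Does depth improve abstraction? Minimum-norm deep ReLU networks are Gray codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept is represented abstractly when changing it moves the representation in the same direction in every context. Yang, Saxe and Latham showed that depth improves abstraction in linear networks whose targets are more abstract than their inputs, and that noiseless targets make every hidden layer perfectly abstract. Their terminal geometry is that of the minimum-norm linear network. Here we solve the minimum-norm problem for deep ReLU networks on the same two-concept task, for a two-parameter family of inputs that includes whitened inputs, and find that the depth law reverses. (i) With one hidden layer, every optimal network is perfectly abstract. (ii) For balanced inputs, no optimal network with five or more hidden layers is perfectly abstract throughout. (iii) Beyond a finite depth, every optimal network places the four classes on a line in Gray-code order. One concept then has abstraction exactly $0$ in the last hidden layer and exactly $-1$, the lowest possible value, in all the others. The proof gives a sharp lower bound on the weight norm that holds at every width.

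## 1 Introduction

Linear probes and steering vectors rely on a concept having one direction across contexts [3]. This property is measured by the cosine between concept vectors taken in two contexts, called the parallelism or abstraction score [1, 2].

Yang, Saxe and Latham [1] solve the dynamics of this score in balanced linear networks. With $L$ hidden layers, its terminal value in layer $\ell$ obeys

$$\operatorname{arctanh}\alpha^{(\ell)}=\Big(1-\frac{\ell}{L+1}\Big)\operatorname{arctanh}\alpha_{\rm input}+\frac{\ell}{L+1}\operatorname{arctanh}\alpha_{\rm target}.\tag{1}$$

Noiseless targets therefore give $\alpha^{(\ell)}=1$ at every depth. The authors find qualitative support for this law in ResNets, a vision transformer and macaque cortex. They list the extension to deep nonlinear networks as a main difficulty.

Equation (1) also describes the linear network that fits the data with least weight norm, since that network shares the gain of each mode equally among its layers. This description makes sense for any nonlinearity, and it leads to two questions. *Does depth still favor abstraction when the layers are ReLU? If it does not, how badly can the law fail?*

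**Key contributions.** In Section 3.1 we show that the law holds with one hidden layer and fails for balanced inputs with five. In Section 3.2 we determine the optimal cost and the geometry of every hidden layer at all sufficiently large depths. In Section 4 we transfer the result to bias-free networks with weight decay and describe its effect on linear probes.

**Related work.**

*Abstract representations.* Wang, Johnston and Fusi [4] prove perfect last-layer abstraction at global minima of multi-task losses, and report an extension to deep networks. Proposition 1(i) is a version of their shallow result. For the objective studied here, Theorem 2 rules out such a conclusion at large depth. The one-hidden-layer ReLU theory of [1] also predicts perfectly abstract preactivations on the balanced inputs we consider.

*Low-rank bias.* Deep norm-regularized ReLU networks favor layers of low rank [5, 6, 7]. In particular, Jacot [6, 7] observes that any finite dataset can be fitted through a line, and proves an approximate bottleneck structure. Súkeník, Lampert and Mondelli [8] construct low-rank solutions that beat deep neural collapse, without identifying the optimum. Garrod, Keating and Thrampoulidis [9] identify optimal codes for unconstrained features in an infinite-depth limit. Rank alone does not decide our question, because a line can carry two perfectly abstract concepts. We identify which arrangement on the line is optimal, at finite depth.

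*Norm and slope variation.* The cost of a shallow univariate ReLU network is governed by the variation of its derivative [10], and related control persists at greater depth [11]. Lemma A.1 is a four-point form of the classical fact that taking positive parts does not increase this variation [12]. Folding by absolute values is also standard [13]. Slope variation alone does not give the sharp constant here, which requires Lemma A.3.

## 2 Problem setting

Following [1], there are four classes $(s,c)\in\{\pm1\}^2$. Shape $s$ is square ($+$) or circle ($-$), and color $c$ is red ($+$) or blue ($-$). Any function of the class has an expansion $f=f_G+sf_S+cf_C+sc\,f_{SC}$.

Each class has one input $x(s,c)$ and the noiseless target $y=(s,c)$. The network is

$$h^{(0)}=x,\qquad h^{(\ell)}=\phi(W_\ell h^{(\ell-1)}+b_\ell)\quad(1\le\ell\le L),\qquad \hat y=W_rh^{(L)}+b_r,$$

where $\phi(z)=\max(z,0)$. The hidden widths are arbitrary but at least $4$.

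A network is **optimal** if it minimizes $R=\|W_r\|_F^2+\sum_\ell\|W_\ell\|_F^2$ subject to $\hat y=y$. Optimal networks exist (Appendix B.3). Rescaling the layers and applying the AM–GM inequality shows that an optimal network also minimizes

$$P=\|W_r\|_F^2\prod_{\ell=1}^L\|W_\ell\|_F^2,\qquad\text{and that}\qquad \min R=(L+1)(\min P)^{1/(L+1)}.$$

### 2.1 Abstraction score

The shape abstraction $\alpha_S^{(\ell)}$ is the cosine between $h^{(\ell)}(+,+)-h^{(\ell)}(-,+)$ and $h^{(\ell)}(+,-)-h^{(\ell)}(-,-)$. The color abstraction $\alpha_C^{(\ell)}$ is defined symmetrically. These vectors are nonzero whenever the network fits the data.

### 2.2 Assumptions

The input components $x_G,x_S,x_C,x_{SC}$ are mutually orthogonal, which is the two-factor symmetry of [1]. We normalize $\|x_{SC}\|=1$. The inverse signal-to-noise ratios of the two concepts are then $\nu_S=\|x_S\|^{-2}$ and $\nu_C=\|x_C\|^{-2}$. A concept with ratio $\nu$ has input abstraction $(1-\nu)/(1+\nu)$.

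**Setting 1 (Partially abstract inputs).** $\;0<\nu_C\le\nu_S\le1\le\nu_S+\nu_C$.

We assume this throughout. The ordering names color as the more salient concept. The bound $\nu_S\le1$ says that neither concept has negative abstraction in the input. The last inequality requires enough nonlinear mixing. Whitened inputs have $\nu_S=\nu_C=1$.

## 3 Solutions for optimal networks

A hidden layer may place the four classes on a line. Up to relabeling, it can do so in three orders.

| Order | Classes from left to right | $(\alpha_S,\alpha_C)$ |
|---|---|---|
| Binary | blue circle, blue square, red circle, red square | $(1,1)$ |
| Gray | blue square, blue circle, red circle, red square | $(-1,1)$ |
| Crossed | blue square, red circle, blue circle, red square | $(-1,-1)$ |

For $\tau>0$, the scalar $z=(1+\tau)c+sc$ has the Gray order. It is a linear function of the input with squared weight norm $\nu_C(1+\tau)^2+1$. One neuron per layer, with weight $1$ and a suitable bias, carries it through the network. The four last-layer neurons $\phi(\pm z\pm\tau)$ then give

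$$s=\tfrac12\big(|z+\tau|+|z-\tau|\big)-1-\tau,\qquad c=\tfrac1{2\tau}\big(|z+\tau|-|z-\tau|\big).$$

At every depth, this network has

$$P_{\rm Gray}(\tau)=4\big(\nu_C(1+\tau)^2+1\big)(1+\tau^{-2}).$$

Differentiation shows that the minimum is attained at the unique $t>1$ with

$$\nu_C(t^3-1)(t+1)=1.\tag{2}$$

We write $P^*=P_{\rm Gray}(t)$. For whitened inputs, $t\approx1.137$ and $P^*\approx39.49$.

### 3.1 How long does the linear law survive?

**Proposition 1 (Moderate depth).**

(i) If $L=1$, every optimal network has $\alpha_S^{(1)}=\alpha_C^{(1)}=1$.

(ii) If $2^{L+1}\sqrt{\nu_S\nu_C}>P^*$, no optimal network has $\alpha_S^{(\ell)}=\alpha_C^{(\ell)}=1$ in all hidden layers. When $\nu_S=\nu_C$, this applies to every $L\ge5$.

The proof is in Appendix B.1. Carrying a parallelogram through a layer doubles $P$, whereas carrying a line leaves $P$ unchanged.

### 3.2 What replaces it at large depth?

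**Theorem 2 (Gray-code law).** There is an $L_0$, depending only on $(\nu_S,\nu_C)$, such that the following holds for all $L\ge L_0$.

(i) Every network that fits the data has $P\ge P^*$. Hence $\min R=(L+1)(P^*)^{1/(L+1)}$.

(ii) In every optimal network, each layer $1\le\ell<L$ is an affine image of the scalar $(1+t)c+sc$, and

$$\big(\alpha_S^{(\ell)},\alpha_C^{(\ell)}\big)=(-1,\,1)\quad(\ell<L),\qquad\big(\alpha_S^{(L)},\alpha_C^{(L)}\big)=\Big(0,\ \frac{1+t}{\sqrt{(1+t)^2+1}}\Big).$$

Part (ii) holds up to replacing $s$ by $-s$ and, when $\nu_S=\nu_C$, exchanging the two concepts.

The proof is in Appendix B.2. Where (1) predicts the largest possible score, **the less salient concept has the smallest possible score in every hidden layer but one**. The other concept also loses perfect abstraction in the last layer, where its score is about $0.906$ for whitened inputs.

The mechanism is that each reversal of a label along the line costs weight norm. In the binary order one label changes three times, while in the Gray order no label changes more than twice. This saving requires the two shape vectors to point in opposite directions.

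The optimum also breaks the symmetry of the data. A two-factor-symmetric representation lying on a line has at most two distinct points, so an analysis restricted to symmetric hidden kernels cannot find it.

## 4 Applications to bias-free networks and linear probes

The networks of [1] have no biases. A large input mean $x_G$, which has no effect on (1), can take their place.

**Corollary 3 (Weight decay and noisy targets).** Fix $L\ge L_0$, hidden widths at least $5$, and $\varepsilon>0$. Consider bias-free networks with targets $(s,c,\sqrt{\nu_Y}\,sc)$ and loss

$$\frac12\sum_{s,c}\|\hat y-y\|^2+\frac1{2\gamma}R.$$

There is a $\delta>0$ with the following property. If $\|x_G\|\ge1/\delta$, $\gamma\ge1/\delta$ and $\nu_Y\le\delta$, then every network whose loss is within a factor $1+\delta$ of the minimum has all its abstraction scores within $\varepsilon$ of those in Theorem 2.

The proof is in Appendix B.3.

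Theorem 2 has a direct consequence for probing. In layers $\ell<L$ of an optimal network, *every* linear probe that ranks the red square above the red circle ranks the blue square below the blue circle. In the last layer, the mean-difference probe of [1] gives the two blue classes the same score. The network nevertheless outputs shape without error.

## 5 Discussion

For linear networks with noiseless targets, norm minimization gives perfect abstraction at every depth. For ReLU networks in Setting 1, it gives perfect abstraction with one hidden layer and a Gray code at large depth. An extension of the depth law of [1] to these networks must therefore rest on something other than global norm minimization, such as the training dynamics.

**Limitations.** Our results concern global minimizers and near-minimizers. We do not prove that gradient descent from a random initialization reaches them, and training need not find low-rank optima [7, 8]. We treat two concepts without within-class variation. We have not computed $L_0$, and the constants in our proof make it large.

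**Future work.** It remains to determine (i) the optimal geometry at intermediate depths, (ii) the optimal order when $\nu_S+\nu_C<1$, and (iii) the optimal code for many concepts.

# Appendix

## A Lower bounds on the weight norm

All networks in this appendix fit the data. We rescale them so that $\|W_\ell\|_F=1$ for $1\le\ell\le L$, which changes neither $P$ nor any abstraction score. Then $P=\|W_r\|_F^2$, and distances between classes are nonincreasing through the hidden layers.

### A.1 Energy, line codes and slopes

**Energy.** For a function $f$ of the class, let

$$M(f)=\big[\sqrt{\nu_S}f_S,\ \sqrt{\nu_C}f_C,\ f_{SC}\big],\qquad E(f)=\|M(f)\|_F^2.$$

Let $\Delta_S$, $\Delta_C$ and $\Delta_{SC}$ be the sums of squared distances over the pairs of classes that differ in shape only, in color only, and in both. Expanding gives

$$16E(f)=(1+\nu_S-\nu_C)\Delta_S+(1+\nu_C-\nu_S)\Delta_C+(\nu_S+\nu_C-1)\Delta_{SC}.\tag{3}$$

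In Setting 1 the first two coefficients are positive and the third is nonnegative. Hence $E(\phi(f))\le E(f)$.

Write $M_\ell=M(h^{(\ell)})$ and $E_\ell=E(h^{(\ell)})$. Since $M_0$ has orthonormal columns,

$$E_1\le1,\qquad E_{\ell+1}\le\|W_{\ell+1}M_\ell\|_F^2\le\|M_\ell\|_{\rm op}^2\le E_\ell.\tag{4}$$

**Line codes.** A *line code* is a numbering $0,1,2,3$ of the classes, together with a scalar function $f_g$ whose increments are $f_g(i)-f_g(i-1)=2g_i>0$. Up to signs and a permutation, the functions $s,c,sc$ become

$$\chi_1=(-,-,+,+),\qquad\chi_2=(+,-,-,+),\qquad\chi_3=(-,+,-,+).$$

The code is crossed, binary or Gray according as $sc$ is $\pm\chi_1$, $\pm\chi_2$ or $\pm\chi_3$.

Put $\bar g=(g_1+g_3)/2$. The coefficients of $f_g$ on $\chi_1,\chi_2,\chi_3$ are $\bar g+g_2$, $(g_3-g_1)/2$ and $\bar g$. If $\omega_i\in\{\nu_S,\nu_C,1\}$ is the weight of $\chi_i$ in $E$, then

$$E(f_g)\ge\omega_1(\bar g+g_2)^2+\omega_3\bar g^2,\quad\text{with equality iff }g_1=g_3.\tag{5}$$

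**Slopes.** Relative to a line code, layer $\ell$ has slopes

$$d_i^{(\ell)}=\frac{h^{(\ell)}(i)-h^{(\ell)}(i-1)}{2g_i},\qquad i=1,2,3.$$

A ReLU multiplies the three preactivation slopes $(p,q,r)$ of a neuron by *gates* $\theta_1,\theta_2,\theta_3\in[0,1]$. If $p,q,r>0$, the gates are nondecreasing, and either $\theta_1=0$ or $\theta_2=\theta_3=1$. If $p,q,r<0$, the same holds with indices $1$ and $3$ exchanged.

Define two norms on $\mathbb R^3$:

$$\operatorname{osc}(p,q,r)=\max(0,p,q,r)-\min(0,p,q,r),\qquad N(p,q,r)=\max\big(\operatorname{osc}(p,q,r),\,|p-q+r|\big).$$

For either norm $\mathcal N$, call layer $\ell$ *$(\mathcal N,\Lambda)$-bounded* if

$$\mathcal N\big(w\cdot d_1^{(\ell)},\,w\cdot d_2^{(\ell)},\,w\cdot d_3^{(\ell)}\big)\le\Lambda\|w\|\quad\text{for all }w.$$

**Lemma A.1 (Slope bounds persist).** If layer $m$ is $(\mathcal N,\Lambda)$-bounded, so is every later hidden layer. Moreover, the slope triples $\sigma_k$ of the neurons in any later hidden layer satisfy $\sum_k\mathcal N(\sigma_k)^2\le\Lambda^2$.

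*Proof.* We first show that ReLU increases neither norm. This is immediate for $\operatorname{osc}$. For $N$, we bound $\theta_1p-\theta_2q+\theta_3r$ from above in three cases.

- If $p\le0$ or $r\le0$, it is at most $\max(0,p,r)-\min(0,q)\le\operatorname{osc}(p,q,r)$.
- If $p,r>0\ge q$, it is at most $p-q+r$.
- If $p,q,r>0$, it is at most $r$ when $\theta_1=0$, and at most $p-q+r$ when $\theta_2=\theta_3=1$.

Its negative is bounded in the same way, with indices $1$ and $3$ exchanged.

A neuron of layer $m+1$ with weights $w_k$ therefore has $\mathcal N(\sigma_k)\le\Lambda\|w_k\|$. Summing squares gives the second claim for that layer. The triangle and Cauchy–Schwarz inequalities give the first, and induction finishes the proof. ∎

### A.2 Binary and crossed codes

**Lemma A.2 (Other orders cost more).** There is a $P^{**}>P^*$, depending only on $(\nu_S,\nu_C)$, with the following property. If some hidden layer is $(N,\Lambda)$-bounded for a binary or crossed code, then $\Lambda^2P\,E(f_g)\ge P^{**}$.

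*Proof.* By Lemma A.1, layer $L$ is $(N,\Lambda)$-bounded. For a readout row $v$ producing $\pm\chi_1$, $\pm\chi_2$ or $\pm\chi_3$, the quantity $\Lambda\|v\|$ is therefore at least $1/g_2$, $2/\bar g$ or $2/\bar g+1/g_2$, respectively. Put $\tau=g_2/\bar g$, and note that $P^*\le P_{\rm Gray}(1)=32\nu_C+8$.

For a crossed code, (5) gives

$$\Lambda^2PE(f_g)\ge\big((1+\tau)^2+\nu_C\big)\big((2+1/\tau)^2+4\big)\ge(3+2\sqrt2)^2+8\nu_C>32\nu_C+8.$$

For a binary code, it gives

$$\Lambda^2PE(f_g)\ge B(\tau):=\big(\nu_C(1+\tau)^2+\nu_S\big)k(\tau),\qquad k(\tau)=4+\frac4\tau+\frac2{\tau^2}.$$

Suppose $\tau\le1$. Then $k\ge10$, and

$$\big((1+\tau)^2+1\big)k=4(\tau^2+\tau^{-2})+12(\tau+\tau^{-1})+18\ge50.$$

Hence $B\ge50\nu_C+10(\nu_S-\nu_C)>32\nu_C+8(\nu_S+\nu_C)\ge P^*$.

Suppose $\tau\ge1$. Using $1-\nu_S\le\nu_C\le\nu_S$ and $2\tau^3+\tau^2+2\tau>4$, we get

$$\frac{\nu_C(1+\tau)^2+1}{\nu_C(1+\tau)^2+\nu_S}\le1+\frac1{\tau^2+2\tau+2}<1+\frac{2\tau-1}{2\tau^2+2}=\frac{k(\tau)}{4(1+\tau^{-2})}.$$

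Hence $B(\tau)>P_{\rm Gray}(\tau)\ge P^*$. Since $B$ is continuous and diverges at $0$ and $\infty$, its minimum exceeds $P^*$. ∎

### A.3 Gray codes

**Lemma A.3 (Sharp decoding bound).** Suppose some layer $m\le L-2$ is $(\operatorname{osc},1)$-bounded for a Gray code. Let $J=\prod_i\|d_i^{(L-1)}\|\le1$. Then

$$P\,E(f_g)\ge P^*\big(1+\kappa_0(1-\sqrt J)\big),$$

where $\kappa_0>0$ depends only on $\nu_C$. If $PE(f_g)=P^*$, then:

- $\omega_1=\nu_C$ and $g_1=g_3=g_2/t$;
- the three slopes of layer $L-1$ are the same unit vector;
- the slopes of layer $L$ have Gram matrix $\dfrac14\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}$.

*Proof.* Write $d_i$ for the slopes of layer $L-1$ and $d_i'$ for those of layer $L$. Up to sign, the two readout rows $v,v'$ satisfy

$$(v\cdot d_i')_i=(1/g_1,\,0,\,-1/g_3),\qquad(v'\cdot d_i')_i=(0,\,1/g_2,\,0).$$

Set $\xi=2/(\bar g\|v\|)$ and $\eta=2/(g_2\|v'\|)$. By Cauchy–Schwarz and Lemma A.1,

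$$\xi\le\|d_1'-d_3'\|\le1.\tag{6}$$

**Step 1: replace the slopes by nonnegatively correlated vectors.** Let neuron $k$ of layer $L-1$ have slope triple $\sigma_k$, and put $o_k=\operatorname{osc}(\sigma_k)$. Then $\sum_ko_k^2\le1$. Discard the neurons with $o_k=0$.

Let $I_{ki}$ be the interval between $0$ and $\sigma_{ki}$. The union $I_k=\bigcup_iI_{ki}$ has length $o_k$. In $\bigoplus_kL^2(\mathbb R)$, define

$$\tilde d_i=\big(\sqrt{o_k}\,\mathbf 1_{I_{ki}}\big)_k,\qquad\tilde w=\big(w_k\,o_k^{-1/2}\operatorname{sign}(\cdot)\,\mathbf 1_{I_k}\big)_k.$$

Then $\|\tilde w\|\le\|w\|$ and $\langle\tilde w,\tilde d_i\rangle=w\cdot d_i$.

Write $\tilde d_i=n_iu_i$ with $\|u_i\|=1$, and let $\rho_{ij}=\langle u_i,u_j\rangle\in[0,1]$. We have $0<n_i^2=\sum_ko_k|\sigma_{ki}|\le\|d_i\|\le1$, and

$$n_in_j(2-\rho_{ij})\le n_i^2+n_j^2-n_in_j\rho_{ij}=\sum_ko_k\,|I_{ki}\cup I_{kj}|\le1.\tag{7}$$

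Let $e_i=d_i'/n_i$. The coordinate of $e_i$ at a last-layer neuron with weights $w$ and gates $\theta$ is $\theta_i\langle\tilde w,u_i\rangle$. Pairing with $v$ and $v'$ gives, for all real $a_1,a_3$,

$$\frac{\xi^2}{n_1n_3}\le\|e_1-e_3\|^2,\qquad\frac{\eta^2}{n_2^2}\le\|2e_2-a_1e_1-a_3e_3\|^2.\tag{8}$$

Put $H=n_1n_2^2n_3\le\sqrt J$. In Steps 2 and 3 we prove that

$$\Psi:=\tfrac59\,\xi^{-2/3}+\tfrac49\,\eta^{-2/3}\ge1+\frac{1-H}{1000}.\tag{9}$$

Both steps use the following criterion. We have $\langle w,A\rangle^2+\langle w,B\rangle^2\le\|w\|^2$ for all $w$ provided that

$$\|A\|,\|B\|\le1\quad\text{and}\quad\langle A,B\rangle^2\le(1-\|A\|^2)(1-\|B\|^2).\tag{10}$$

**Step 2: the case $H\ge7/10$.** Let $\rho=2-1/H\in[4/7,1]$ and $\mu=2\rho/(1+\rho^2)\in[4/7,1]$. The numbers $1/(n_1n_2)$ and $1/(n_2n_3)$ are at least $1$ and have product $1/H$. Their sum is therefore at most $1+1/H$. By (7), $\rho_{12}+\rho_{23}\ge1+\rho$, and so $\rho_{12},\rho_{23}\ge\rho$.

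Let $\|w\|\le1$ and $(p,q,r)=(\langle w,u_1\rangle,\mu\langle w,u_2\rangle,\langle w,u_3\rangle)$. Then three bounds hold.

(a) $p^2,r^2\le1$, and $p^2+r^2\le1$ if $pr\le0$. Indeed, in that case $p^2+r^2\le\|pu_1+ru_3\|\le\sqrt{p^2+r^2}$.

(b) $(q-p)^2+q^2\le1$, and likewise with $r$ in place of $p$. Apply (10) to $A=\mu u_2-u_1$ and $B=\mu u_2$. Here $1-\|A\|^2=\mu(2\rho_{12}-\mu)>0$, and

$$(1-\|A\|^2)(1-\|B\|^2)-\langle A,B\rangle^2=\mu\big(2\rho_{12}-\mu(1+\rho_{12}^2)\big)\ge0.$$

(c) $(q-p)^2+(q-r)^2\le1$. Indeed,

$$\|\mu u_2-u_1\|^2+\|\mu u_2-u_3\|^2\le2-2\mu\big(\tfrac{11}7-\mu\big)\le\tfrac67.$$

Now consider the convex function

$$F(\theta)=(\theta_2q-\theta_1p)^2+(\theta_2q-\theta_3r)^2.$$

By (a)–(c), $F\le1$ at the six monotone vertices of $[0,1]^3$. If $p,q,r$ have the same strict sign, the gates are monotone and lie in the convex hull of these vertices.

Otherwise $F\le1$ at the other two vertices as well. We have $pq\le0$ or $qr\le0$, so $F(0,1,0)=2q^2\le1$ by (b). If $pr\le0$, then $F(1,0,1)=p^2+r^2\le1$ by (a). If $pr>0$, then $pq\le0$ and $qr\le0$, so the same bound follows from (c).

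Thus $F\le1$ at the actual gates in every case. By homogeneity, summing over the last-layer neurons gives $\|\mu e_2-e_1\|^2+\|\mu e_2-e_3\|^2\le1$. Equivalently,

$$\|e_1-e_3\|^2+\|2\mu e_2-e_1-e_3\|^2\le2.$$

By (8) and AM–GM, $\xi^2\eta^2\le H/\mu^2$. Moreover,

$$1-\mu^2=(1-H)(1-\rho)(2-\rho)\Big(\frac{1+\rho}{1+\rho^2}\Big)^2\le(1-H)\cdot\frac{30}{49}\cdot\frac{25}{16}\le\frac{24}{25}(1-H).$$

Hence $\mu^2/H\ge1+(1-H)/25$. Weighted AM–GM and $\xi\le1$ give $\Psi\ge(\xi\eta)^{-8/27}\ge(\mu^2/H)^{4/27}$, which implies (9).

**Step 3: the case $H<7/10$.** Let $\beta^2=3/\big(3+(2-\rho_{13})^2\big)\le3/4$, and define

$$A=\theta_2u_2-\tfrac12(\theta_1\rho_{12}u_1+\theta_3\rho_{23}u_3),\qquad B=\beta(\theta_1u_1-\theta_3u_3).$$

We check (10) for every $\theta\in\{0,1\}^3$. The case $\theta_1=\theta_3=0$ is trivial.

If $\theta_1=1$ and $\theta_3=0$, then

$$1-\|A\|^2\ge\tfrac34\rho_{12}^2,\qquad1-\|B\|^2\ge\tfrac13\beta^2,\qquad|\langle A,B\rangle|=\tfrac12\beta\rho_{12}.$$

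The case $\theta_1=0$, $\theta_3=1$ is symmetric.

If $\theta_1=\theta_3=1$, put $D=|\rho_{12}-\rho_{23}|$. Then

$$1-\|B\|^2=\tfrac13\beta^2(1+\rho_{13})^2,\qquad|\langle A,B\rangle|\le\tfrac12\beta D(1+\rho_{13}).$$

It remains to show $1-\|A\|^2\ge\frac34D^2$. For $\theta_2=1$, the left side equals $\frac34(\rho_{12}^2+\rho_{23}^2)-\frac12\rho_{12}\rho_{23}\rho_{13}\ge\frac34D^2$. For $\theta_2=0$, it is at least $1-(1-D/2)^2\ge\frac34D^2$.

By convexity, the conclusion of the criterion holds for all $\theta\in[0,1]^3$. Sum it over the last-layer neurons and apply (8). With $\zeta=1/(n_1n_3)\ge1$, this gives

$$T\xi^2+U\eta^2\le1,\qquad T=\beta^2\zeta,\qquad U=\frac1{4n_2^2}=\frac1{4H\zeta}\ge\frac14.$$

We claim that $T+U\ge1.1$. By (7), $2-\rho_{13}\le\bar\zeta:=\min(\zeta,2)$, so $T\ge3\bar\zeta/(3+\bar\zeta^2)$.

- If $\zeta\ge10/7$, then $T\ge\min(210/247,\,6/7)>0.85$.
- If $\zeta=1+x\le10/7$, then $T+U\ge\frac{3\zeta}{3+\zeta^2}+\frac5{14\zeta}$. This is at least $1.1$ exactly when $77x^3\le4x^2+8x+2$. That inequality holds at $x=3/7$, and hence for $0\le x\le3/7$.

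If $\eta\le\xi$, it follows that $\eta^2\le1/1.1$, and (6) gives $\Psi>1.01$. If $\eta>\xi$, it follows that $0.85\,\xi^2+\eta^2/4\le1$, and Hölder's inequality gives

$$\Psi^{3/4}\ge(5/9)^{3/4}(0.85)^{1/4}+(4/9)^{3/4}(1/4)^{1/4}>0.617+0.384=1.001.$$

This completes the proof of (9).

**Step 4: optimize over the gaps.** Let $a=t^2/(1+t^2)$ and $b=1-a$. Since $\nu_C\le1$, equation (2) gives $t>1.12$, so $b<4/9$.

Put $E^*=\nu_C(1+t)^2+1$, which equals $\nu_C(1+t)(t^3+t)$ by (2). By (5) and Cauchy–Schwarz,

$$\sqrt{E(f_g)/E^*}\ge\frac{\nu_C(1+t)(\bar g+g_2)+\bar g}{E^*}=a\,\bar g+b\,\frac{g_2}t.\tag{11}$$

The definitions of $\xi$ and $\eta$ give

$$P=4(1+t^{-2})\left[\frac a{(\bar g\,\xi)^2}+\frac b{(g_2\eta/t)^2}\right].$$

Hölder's inequality now yields

$$\Big(\frac{PE(f_g)}{P^*}\Big)^{1/3}\ge a\xi^{-2/3}+b\eta^{-2/3}=\frac{9b}4\Psi+\Big(1-\frac{9b}4\Big)\xi^{-2/3}\ge1+\frac{9b}{4000}(1-H).$$

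This proves the inequality with $\kappa_0=9b/4000$.

**Step 5: equality.** Equality forces $H=\xi=\eta=1$. It also forces equality in (11), which gives $\omega_1=\nu_C$ and $g_1=g_3=g_2/t$. Since $H=1$, all $n_i$ equal $1$, and (7) gives $u_1=u_2=u_3$. Hence $d_1=d_2=d_3$ is a unit vector.

Each last-layer neuron thus has three equal preactivation slopes, and the squares of these slopes sum to at most $1$ over the neurons. By (6), $\|d_1'-d_3'\|=1$. Every neuron with nonzero slope must then have $\{\theta_1,\theta_3\}=\{0,1\}$. It follows that $d_1'\perp d_3'$ and $\|2d_2'-d_1'-d_3'\|\le1$.

Equality therefore holds in (6), and in the second part of (8) with $a_1=a_3=1$. So $v$ is parallel to $d_1'-d_3'$, and $v'$ is parallel to the unit vector $2d_2'-d_1'-d_3'$. From $v\perp d_1'+d_3'$ we get $\|d_1'\|^2=\|d_3'\|^2=1/2$. From $v'\perp d_1',d_3'$ we get $d_1'\cdot d_2'=d_3'\cdot d_2'=1/4$. The unit length then gives $\|d_2'\|^2=1/2$. ∎

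## B Proofs for results in Sections 3 and 4

In B.1 and B.2 we keep the normalization of Appendix A. The construction in Section 3 shows that every optimal network has $P\le P^*$.

### B.1 Moderate depth

*Proof of Proposition 1.* (i) The readout rows satisfy $v_S\cdot h_S=v_C\cdot h_C=1$. By Cauchy–Schwarz and $E_1\le1$,

$$\big(\sqrt{\nu_S}+\sqrt{\nu_C}\big)^2\le P\big(\nu_S\|h_S\|^2+\nu_C\|h_C\|^2\big)\le P\big(1-\|h_{SC}\|^2\big).$$

Two always-active neurons computing $\nu_S^{-1/4}s$ and $\nu_C^{-1/4}c$, plus constants, attain $P=(\sqrt{\nu_S}+\sqrt{\nu_C})^2$. So every optimal network has $h_{SC}=0$, and both scores equal $1$.

(ii) Suppose an optimal network has both scores equal to $1$ in every hidden layer. The two shape vectors differ by $4h_{SC}$, and so do the two color vectors. If $h_{SC}\ne0$ in some layer, all four vectors are parallel to it, so that layer is a line in binary order. It is $(N,1)$-bounded for its own line code, whose energy is at most $1$. Lemma A.2 then gives $P>P^*$, a contradiction.

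Thus $h_{SC}=0$ in every hidden layer, and each neuron beyond the first layer has a preactivation of the form $b+ps+qc$. We claim that ReLU multiplies $(p,q)$ by a scalar in $[0,1]$. This is clear if $pq=0$. Otherwise the function

$$\phi(b+z)+\phi(b-z)=\max\big(2\phi(b),\,b+z\big),\qquad z\ge0,$$

takes equal values at the distinct points $|p+q|$ and $|p-q|$. This forces $|p|+|q|\le|b|$, so the neuron is linear or silent.

Let $A_\ell$ be the area spanned by $h_S^{(\ell)}$ and $h_C^{(\ell)}$. A matrix $W$ multiplies areas by at most $\|W\|_F^2/2$. Hence $A_{\ell+1}\le A_\ell/2$ and $1\le PA_L/2$. Also $2\sqrt{\nu_S\nu_C}\,A_1\le E_1\le1$. Together these give $P\ge2^{L+1}\sqrt{\nu_S\nu_C}>P^*$, again a contradiction.

Finally, if $\nu_S=\nu_C=\nu$, then $\nu\ge1/2$ and $P^*\le32\nu+8<64\nu$. ∎

### B.2 The Gray-code law

*Proof of Theorem 2.* Fix an optimal network. The positive constants $C$ and $\kappa$, and those implicit in $O(\cdot)$, depend only on $(\nu_S,\nu_C)$ and may change from line to line.

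In every hidden layer, the distances between distinct classes lie in $[2/\sqrt{P^*},\sqrt{8/\nu_C}]$. The lower bound holds because the targets are at least $2$ apart. The upper bound follows from $E_\ell\le1$.

**Step 1: find a layer close to a line.** Let $\epsilon_\ell=\|M_\ell\|_F^2-\|M_\ell\|_{\rm op}^2$, the squared Frobenius distance from $M_\ell$ to rank one. By (4), $\epsilon_\ell\le E_\ell-E_{\ell+1}$. Choose $m\in\{1,\dots,L-2\}$ to minimize $\epsilon_\ell$, and write $\epsilon=\epsilon_m$. Then

$$\epsilon\le\frac1{L-2},\qquad E_m\le1-(m-1)\epsilon.$$

Let $u$ be a top left singular vector of $M_m$. Number the classes in increasing order of $u\cdot h^{(m)}$, and set $2g_i=\|h^{(m)}(i)-h^{(m)}(i-1)\|$. The slopes $d_i^{(m)}$ are then unit vectors.

The component of $h^{(m)}$ orthogonal to $u$ has energy $\epsilon$, so its increments are $O(\sqrt\epsilon)$. Therefore $u\cdot d_i^{(m)}=1-O(\epsilon)$ and $\|d_i^{(m)}-u\|=O(\sqrt\epsilon)$. In particular, the increments of $f_g$ and $u\cdot h^{(m)}$ differ by $O(\epsilon)$, which gives

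$$E(f_g)\le1-(m-1)\epsilon+C\epsilon.\tag{12}$$

**Step 2: identify the order.** Layer $m$ is $(N,1+O(\sqrt\epsilon))$-bounded. For large $L$, Lemma A.2 and (12) therefore exclude the binary and crossed orders, so the code is Gray.

For large $L$, the unit slopes $d_i^{(m)}$ are also within distance $1$ of one another. Hence layer $m$ is $(\operatorname{osc},1)$-bounded, and Lemma A.3 applies.

**Step 3: show that $\epsilon=0$.** For $m\le\ell\le L-2$, let $D_\ell$ have columns $d_i^{(\ell)}/\|d_i^{(\ell)}\|$. Then $M_\ell=D_\ell B_\ell$ for a $3\times3$ matrix with $\|B_\ell\|_{\rm op}\le C$. Comparing distances to rank one gives $3-\|D_\ell\|_{\rm op}^2\ge\kappa\epsilon_\ell\ge\kappa\epsilon$. Hence

$$\sum_{i=1}^3\frac{\|d_i^{(\ell+1)}\|^2}{\|d_i^{(\ell)}\|^2}\le\|W_{\ell+1}D_\ell\|_F^2\le3-\kappa\epsilon.$$

Apply AM–GM and multiply over $\ell$ to obtain $J\le e^{-\kappa(L-1-m)\epsilon}$. Since $(L-1-m)\epsilon\le1$, it follows that $1-\sqrt J\ge\kappa(L-1-m)\epsilon$. Lemma A.3, the bound $P\le P^*$ and (12) now give

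$$1+\kappa(L-1-m)\epsilon\le1-(m-1)\epsilon+C\epsilon.$$

Once $\min(\kappa,1)(L-2)>C$, this forces $\epsilon=0$.

**Step 4: identify every layer.** Now $E(f_g)=E_m\le1$, so $P^*\ge P\ge PE(f_g)\ge P^*$. This proves (i). It also gives $E_m=1$ and puts us in the equality case of Lemma A.3.

Since $\omega_1=\nu_C$, we may take color to be $\pm\chi_1$ and shape to be $\pm\chi_2$. Layers $m$ and $L-1$ are congruent lines with gaps in the ratio $1:t:1$. Distances are nonincreasing, so every layer between them is congruent to both.

For $\ell<m$, we have $E_\ell=E_m=1$. By (3), the distances between classes that differ in a single concept are the same in layers $\ell$ and $m$. These distances are $2g_1$, $2g_2$, $2g_3$ and, for classes $0$ and $3$, their sum. Equality in the triangle inequality shows that layer $\ell$ is a line with the same order and gaps. Thus every layer $\ell<L$ is an affine image of $(1+t)c\pm sc$, with scores $(-1,1)$.

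In layer $L$, the shape vectors are multiples of $d_1'$ and $d_3'$, which are orthogonal. Up to a common sign, the color vectors are positive multiples of $d_2'$ and $d_1'+td_2'+d_3'$. By the Gram matrix in Lemma A.3, their cosine is $(1+t)/\sqrt{(1+t)^2+1}$. ∎

### B.3 Existence and bias-free networks

**Bounding the biases.** Go through the hidden layers in order. If all four preactivations of a neuron are positive, lower its bias until the smallest is zero, and compensate in the next layer. If all four are negative, raise its bias until the largest is zero. This preserves the weights, the outputs and all feature differences.

After this change, bounded weights and bounded outputs imply bounded biases. Optimal networks therefore exist by compactness.

*Proof of Corollary 3.* Suppose the statement fails along a sequence with $\delta\to0$. Let $R^*$ be the minimum in Theorem 2. It is attained by the network of Section 3 with $\tau=t$, after rescaling its layers.

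The four last-layer points of that network are affinely independent. The third target can therefore be fitted at extra cost $O(\nu_Y)$.

To remove the biases, add a chain of one neuron per layer that reads the direction of $x_G$, with every weight of size $\|x_G\|^{-1/(2L)}$. These neurons carry constants of size at least $\|x_G\|^{1/2}$. Each bias can then be replaced by a weight of size $O(\|x_G\|^{-1/2})$ on this chain, or on the direction of $x_G$ in the first layer. Hence the minimum loss is at most $(R^*+o(1))/(2\gamma)$.

The networks in our sequence therefore have $R\le R^*+o(1)$ and residuals tending to zero. Drop their third output, and regard $W_1x_G$ as a first-layer bias for the centered inputs. After bounding the biases, a subsequence converges to an optimal network. The abstraction scores are continuous at this limit because its concept vectors are nonzero. By Theorem 2 they converge to the stated values, a contradiction. ∎
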